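# Optimal production and sales planning: A short proof of the backward construction

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm with a concave revenue and a convex production cost chooses its sales and production over a finite period, and may sell part of its initial inventory at once. For a strictly convex storage cost, Chazal, Jouini and Tahraoui [Journal of Mathematical Economics 44 (2008), 997–1023] constructed the optimal plan from a backward integro-differential equation. We give a short, self-contained proof of their construction, based on one scalar differential equation in the inventory variable and one verification identity. We keep their basic differentiability and non-degeneracy assumptions, but need neither their Lipschitz conditions nor strict convexity of the storage cost. Under the same basic assumptions, the optimal plan is unique and has a feedback form even if the storage cost is not convex. For a convex storage cost, we also show that the inventory threshold for an immediate sale is non-decreasing in the horizon, and we determine when it is finite.

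*JEL classification:* C61; D21; D42

*Keywords:* Production planning; Inventory management; Hamilton–Jacobi equation

## 1. Introduction

A firm holds a stock of a good and controls, in continuous time and up to a fixed date, how fast it produces and how fast it sells. Selling quickly lowers its marginal revenue. Selling slowly delays its income and raises its storage bill. If the stock is large, the best compromise may begin with the instantaneous sale of part of it.

Joint control of sales and production was studied by Pekelman (1974) and by Feichtinger and Hartl (1985). The model considered here is that of Chazal et al. (2003), who proved that an optimal plan exists and derived first order conditions. Chazal et al. (2008) then constructed this plan, for a strictly convex storage cost, from the maximal solutions of a backward integro-differential equation. This construction is their main result. It consists of their Theorems 6, 8, 9 and 10, all of which we prove here.

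Their proof is the only one we know of. It starts from the existence theorem and the first order conditions of the 2003 paper. It solves the backward equation by an existence theorem for retarded equations, Gronwall's lemma and Zorn's lemma. Since the solutions blow up, it must then study how the blow-up time and a possibly infinite cumulative inventory depend on the terminal condition.

These steps become unnecessary when the inventory replaces time as the independent variable. The backward equation turns into a scalar equation

$$\dot V(S)=P\big(\lambda V(S)+s(S)\big),$$

where $\lambda$ is the discount rate, $s$ is the storage cost, and $P$ is bounded, continuous and non-increasing. Its solutions are global and ordered, and the distance between two of them never grows. Each solution prescribes a sales rate for every inventory level. The initial sale is the range of levels where that rate is infinite, so it needs no separate analysis. The intermediate value theorem selects one solution, and a single identity shows that its plan is the only optimal one. Apart from elementary analysis, we use only Peano's existence theorem.

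The tools have a long history. Verification by a Hamilton–Jacobi equation goes back to Carathéodory (1935), and tuning a parameter in a family of solutions is Jacobi's method. Absorbing jumps through a change of independent variable is standard in impulsive control (Rishel, 1965; Bressan and Rampazzo, 1988). The work closest to ours in method is Rokhlin and Mironenko (2016). They use the same Hamiltonian, integrate the stationary equation along its decreasing branch and use the same verification inequality. They allow non-convex data, but their horizon is infinite, their sales rates are bounded and storage is free. In a liquidation problem, Guéant (2012, Theorem 3.1) likewise obtains the infinite-horizon value by inverting a Hamiltonian. What we add is that the stationary equation also solves the present finite-horizon problem, jump included, once $V(0)$ is left free and the inverse Hamiltonian is continued by a constant.

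The argument uses no Lipschitz condition, and it gives uniqueness of the optimal plan without convexity of the storage cost. For a convex storage cost, it also answers the two questions on the inventory threshold raised at the end of Section 4 of Chazal et al. (2008).

Section 2 sets out the model and the assumptions in force throughout. Section 3 gives the optimal plan in feedback form. Section 4 states the backward construction, and Section 5 contains the proofs.

## 2. The model

The horizon $T$, the discount rate $\lambda$ and the initial inventory $s_0$ are positive numbers. The revenue $\pi$, the production cost $c$ and the storage cost $s$ are continuous and non-decreasing on $\mathbb R^+$, vanish at $0$ and are positive elsewhere. The function $\pi$ is concave and $c$ is convex. The words "increasing" and "decreasing" are meant strictly.

**Standing assumption (A).**

- (i) $\pi-c$ has a unique maximizer $a$, and $a>0$.
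- (ii) $\pi$ is differentiable on $(0,\infty)$, with $\dot\pi$ continuous and injective on $[a,\infty)$.
- (iii) $c$ is differentiable on $\mathbb R^+$, with $\dot c$ continuous and injective on $[0,a]$.
- (iv) $s$ is of class $C^1$ on $\mathbb R^+$.

These are items (i)–(iv) of Assumption $(H)$ in Chazal et al. (2008). Their conditions $(H\pi)$, $(Hc)$ and $(Hs)$ are not imposed, and $s$ is assumed convex only where we say so.

Put $p\triangleq\dot\pi(\infty)=\lim_{x\to\infty}\dot\pi(x)\ge0$. By (A), we have $\dot\pi>p$ on $(0,\infty)$ and $\dot\pi(a)=\dot c(a)$.

A *plan* consists of an initial sale $\alpha\ge0$, a sales rate $x\in L^1_+[0,T]$ and a production rate $y\in L^1_+[0,T]$, such that the inventory

$$S(t)\triangleq s_0-\alpha+\int_0^t[y(u)-x(u)]\,du$$

is nonnegative on $(0,T]$. In particular $\alpha\le s_0$. Rates that agree almost everywhere are identified. A plan is *regular* if $\alpha=0$. The firm maximizes, over all plans,

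$$\mathcal F(\alpha,x,y)\triangleq p\alpha+\int_0^Te^{-\lambda t}\big[\pi(x(t))-c(y(t))-s(S(t))\big]\,dt. \tag{1}$$

As $\pi$ grows at most linearly, $\mathcal F$ takes values in $[-\infty,\infty)$.

For $r\in[a,\infty)$, define as in Chazal et al. (2008)

$$g(r)\triangleq(\dot c_{|[0,a]})^{-1}\big(\max\{\dot\pi(r),\dot c(0)\}\big),\qquad \delta(r)\triangleq r-g(r).$$

The function $g$ is continuous and non-increasing, with values in $[0,a]$ and $g(a)=a$. With $\delta(\infty)\triangleq\infty$, the function $\delta$ is therefore an increasing homeomorphism from $[a,\infty]$ onto $[0,\infty]$.

## 3. Characterization of the optimal plan

### 3.1. The static problem

For a shadow price $z\in(p,\dot\pi(a)]$, let

$$H(z)\triangleq\sup_{x,y\ge0}\{\pi(x)-c(y)-z(x-y)\}. \tag{2}$$

By concavity and the first order conditions in $x$ and $y$, the supremum for $z=\dot\pi(r)$ is attained at $(r,g(r))$. Using this pair at another price $z'=\dot\pi(r')$ gives $H(z')-H(z)\ge-\delta(r)(z'-z)$. Exchanging $r$ and $r'$, we see that the difference quotient of $H$ lies between $-\delta(r)$ and $-\delta(r')$. Hence $H$ is $C^1$ and

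$$\dot H(\dot\pi(r))=-\delta(r). \tag{3}$$

It follows that $m(r)\triangleq H(\dot\pi(r))$ is continuous and increasing on $[a,\infty)$, with a limit $m(\infty)\le\infty$. For real $h$, set

$$R(h)\triangleq\begin{cases}a&\text{if } h\le m(a),\\ m^{-1}(h)&\text{if } m(a)<h<m(\infty),\\ \infty&\text{if } h\ge m(\infty),\end{cases}\qquad P(h)\triangleq\dot\pi(R(h)).$$

The map $R:\mathbb R\to[a,\infty]$ is continuous and non-decreasing. The map $P:\mathbb R\to[p,\dot\pi(a)]$ is continuous and non-increasing, and on $[m(a),m(\infty))$ it is the inverse of $H$.

**Lemma 1.** *For $h\ge m(a)$ and $x,y\in\mathbb R^+$,*

$$G(h,x,y)\triangleq h+P(h)(x-y)-\pi(x)+c(y)\ge0 .$$

*Equality holds if $x=R(h)<\infty$ and $y=g(x)$. When $h>m(a)$ or $x=y$, it holds only in that case.*

**Proof.** Suppose $h<m(\infty)$ and put $r=R(h)$. Then $h=H(\dot\pi(r))$. So $G\ge0$, with equality exactly at the maximizers in (2), one of which is $(r,g(r))$. If $h>m(a)$, then $\dot\pi(r)<\dot\pi(a)=\dot c(a)$, so every maximizer satisfies $x>a>y$. In that region the objective is strictly concave, and the maximizer is unique. If $h=m(a)$ and $x=y$, then $G=(\pi-c)(a)-(\pi-c)(x)$, which vanishes only at $x=a$.

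Suppose $h\ge m(\infty)$, so that $P(h)=p$. Letting $z\downarrow p$ in $\pi(x)-c(y)-z(x-y)\le H(z)$ gives $G\ge0$. Since $\dot\pi>p$, the function $G$ is decreasing in $x$, so it never vanishes. □

### 3.2. The feedback characterization

For $r\in[a,\infty)$, consider the equation

$$\dot V(S)=P\big(\lambda V(S)+s(S)\big),\qquad \lambda V(0)=m(r). \tag{4}$$

Where $\dot V>p$, this is the stationary Hamilton–Jacobi equation $\lambda V+s=H(\dot V)$.

**Proposition 2.** *Equation (4) has a unique $C^1$ solution $V_r$ on $\mathbb R^+$, and every solution on an interval $[0,\beta)$ is a restriction of it. With the conventions $\inf\emptyset=\infty$ and $1/\infty=0$, put*

$$X_r\triangleq R(\lambda V_r+s),\qquad b_r\triangleq\inf\{S\ge0\mid X_r(S)=\infty\},\qquad \Phi_r(S)\triangleq\int_0^S\frac{du}{\delta(X_r(u))}.$$

1. *$X_r(S)\in[a,\infty]$ is continuous and non-decreasing in each of $r$ and $S$. Moreover $X_r(0)=r$, and $X_r$ is increasing on $[0,b_r)$. In particular, $b_r$ is positive and non-increasing in $r$.*
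2. *The function $z_r\triangleq\dot V_r=\dot\pi(X_r)$ is $C^1$ on $(0,b_r)$, where*
$$-\delta(X_r)\,\dot z_r=\lambda z_r+\dot s. \tag{5}$$
3. *For $0<S<\infty$, the map $r\mapsto\Phi_r(S)$ is finite, continuous and decreasing on $[a,\infty)$. For $r>a$, it is at most $S/\delta(r)$.*

Here $X_r(S)$ is a sales rate prescribed at inventory $S$, and $\Phi_r(S)$ is the time this rule takes to clear $S$. Any stock above $b_r$ is cleared instantly.

Let $T_r\triangleq\Phi_r(\infty)\in(0,\infty]$. The function $\Phi_r$ is an increasing homeomorphism from $[0,b_r]$ onto $[0,T_r]$, and is constant beyond $b_r$. Its inverse $\Psi_r:[0,T_r]\to[0,b_r]$ satisfies

$$\dot\Psi_r=\delta(X_r(\Psi_r))\ \text{ on }(0,T_r),\qquad \Psi_r(\Phi_r(S))=\min\{S,b_r\}. \tag{6}$$

None of these objects depends on $T$ or $s_0$. Those two data enter through

$$r^*\triangleq\min\{r\ge a\mid\Phi_r(s_0)\le T\},\qquad T_0\triangleq\Phi_{r^*}(s_0)\in(0,T].$$

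By item 3 and the intermediate value theorem, $r^*$ is well defined, and

$$T_0=T\quad\text{or}\quad r^*=a. \tag{7}$$

**Theorem 3.** *Under (A), there is exactly one optimal plan. Its inventory on $(0,T]$ is $S^*(t)=\Psi_{r^*}\big((T_0-t)^+\big)$, and it is given by*

$$\alpha=(s_0-b_{r^*})^+,\qquad x=X_{r^*}(S^*),\qquad y=g(x). \tag{8}$$

*Its profit is $V_{r^*}(s_0)-e^{-\lambda T}V_{r^*}(0)$.*

This also settles the problem restricted to regular plans. In (8), replace the initial sale by an additional sales rate $\alpha/\varepsilon$ on $(0,\varepsilon)$, where $0<\varepsilon<T$. The inventory stays in $[0,s_0]$. Since $\dot\pi\ge p$, the profit falls by at most $p\alpha(1-e^{-\lambda\varepsilon})+\varepsilon s(s_0)$. The restricted problem thus has the same value, and it has a solution if and only if (8) is regular.

## 4. The backward construction of the optimal plan

Theorems 4, 5, 6 and 7 below are, in this order, Theorems 6, 8, 9 and 10 of Chazal et al. (2008), under our weaker assumptions. They concern the equation

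$$BW(r):\quad e^{-\lambda t}\dot\pi(w(t))=e^{-\lambda T}\dot\pi(r)-\int_t^Te^{-\lambda u}\,\dot s\Big(\int_u^T\delta(w(v))\,dv\Big)du .$$

**Theorem 4.** *For each $r\in[a,\infty)$, there is exactly one pair formed by $\tau(r)\in[-\infty,T)$ and a continuous solution $w^r:(\tau(r),T]\to[a,\infty)$ of $BW(r)$ such that*

$$\tau(r)=-\infty\quad\text{or}\quad w^r(\tau(r)+)=\infty. \tag{9}$$

*The function $w^r$ is decreasing, and $\delta\circ w^r$ is continuous, decreasing and nonnegative.*

The proof will give the formulas

$$\tau(r)=T-T_r,\qquad w^r(t)=X_r(\Psi_r(T-t)),\qquad \int_t^T\delta(w^r(u))\,du=\Psi_r(T-t), \tag{10}$$

the last of which extends to $t=\tau(r)$ by monotone convergence. Thus $T_a=T-\tau(a)$. Following Chazal et al. (2008), we call the period *long* if $T>T_a$ and *short* otherwise. We write

$$s^a\triangleq\int_{\tau(a)}^T\delta(w^a(u))\,du,\qquad S_0(r)\triangleq\int_0^T\delta(w^r(u))\,du\quad\text{when }\tau(r)\le0.$$

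For $\max\{0,\tau(r)\}\le\tau_0<T$, let $\Pi(r,\tau_0)$ denote the triple

$$\alpha=s_0-\int_{\tau_0}^T\delta(w^r(u))\,du,\qquad x=w^r(\cdot+\tau_0)\mathbf 1_{(0,T-\tau_0]}+a\mathbf 1_{(T-\tau_0,T]},\qquad y=g(x).$$

### 4.1. Long planning periods

**Theorem 5.** *Let $T>T_a$. Then $s^a\in(0,\infty]$, and the following hold.*

1. *If $s_0\le s^a$, exactly one $\tau_0\in[\tau(a),T)$ satisfies $\int_{\tau_0}^T\delta(w^a(u))\,du=s_0$. The optimal plan is $\Pi(a,\tau_0)$, and it is regular.*
2. *If $s_0>s^a$, the optimal plan is $\Pi(a,\tau(a))$, and it is not regular.*

### 4.2. Short planning periods

**Theorem 6.** *Let $T\le T_a$. Then $S_0(a)\in(0,\infty]$. If $s_0\le S_0(a)$, exactly one $\tau_0\in[0,T)$ satisfies $\int_{\tau_0}^T\delta(w^a(u))\,du=s_0$. The optimal plan is then $\Pi(a,\tau_0)$, and it is regular.*

**Theorem 7.** *Let $s$ be convex, $T\le T_a$ and $S_0(a)<\infty$. Then*

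$$D_0\triangleq\{r\in[a,\infty)\mid\tau(r)\le0,\ S_0(r)<\infty\}$$

*is a bounded interval with least element $a$. Put $d\triangleq\sup D_0$ and $M\triangleq\sup_{D_0}S_0$, and let $s_0>S_0(a)$.*

1. *If $M=\infty$, exactly one $\hat r\in(a,d)$ satisfies $S_0(\hat r)=s_0$. The optimal plan is $\Pi(\hat r,0)$, and it is regular.*
2. *If $M<\infty$, then $\tau(d)=0$ and $S_0(d)=M$. Moreover:*
   - *(a) if $s_0\le M$, exactly one $\hat r\in(a,d]$ satisfies $S_0(\hat r)=s_0$, and the optimal plan is $\Pi(\hat r,0)$, which is regular;*
   - *(b) if $s_0>M$, the optimal plan is $\Pi(d,0)$, which is not regular.*

For convex $s$, Theorems 5–7 give a threshold $\bar s_0(T)\in(0,\infty]$ such that the optimal plan is regular exactly when $s_0\le\bar s_0(T)$. Chazal et al. (2008) asked whether it is monotone in $T$ and when it is finite.

**Corollary 8.** *Let $s$ be convex. Then $\bar s_0(T)$ is non-decreasing in $T$. For every $T>0$, it is finite if and only if $\sup_{x\ge0}\{\pi(x)-px\}<\infty$.*

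## 5. Proofs

### 5.1. The scalar equation: Proof of Proposition 2

Peano's theorem states that, if $f$ is continuous and bounded on $\mathbb R^+\times\mathbb R$, then $\dot V(S)=f(S,V(S))$ has a $C^1$ solution on $\mathbb R^+$ for every initial value (Hartman, 1964, Chapter II). This applies to (4).

Since $P$ is non-increasing, two solutions $U$ and $V$ with arbitrary initial values satisfy $(U-V)(\dot U-\dot V)\le0$. So $|U-V|$ is non-increasing, and in particular $U-V$ cannot change sign. This gives uniqueness on any interval $[0,\beta)$, together with

$$0\le\lambda(V_{r'}-V_r)\le m(r')-m(r)\qquad\text{for } r\le r'. \tag{11}$$

1. Continuity and monotonicity in $r$ follow from (11). The function $\lambda V_r+s$ is continuous and starts at $m(r)$. It is non-decreasing because $\dot V_r\ge p\ge0$, and it is increasing on $[0,b_r)$, where $\dot V_r>p$. Composing with $R$ gives the remaining claims.

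2. On $(0,b_r)$ we have $H(z_r)=\lambda V_r+s$, and $\dot H(z_r)=-\delta(X_r)\ne0$ by (3). Hence $z_r$ is $C^1$ there, and differentiation gives (5).

3. By (5), $1/\delta(X_r)\le-\dot z_r/(\lambda z_r)$ on $(0,b_r)$. Hence $\Phi_r(S)\le\lambda^{-1}\ln\big(z_r(0)/z_r(S)\big)<\infty$ for $S<b_r$. The integrand is non-increasing, so $\Phi_r(S)$ is finite for every finite $S$.

   Continuity in $r$ follows by dominated convergence, with the bound $1/\delta(X_a)$. If $r<r'$, then $X_r\le X_{r'}$, with strict inequality near $0$, so $\Phi_r(S)>\Phi_{r'}(S)$. Finally, $X_r\ge r$ gives $\Phi_r(S)\le S/\delta(r)$. □

### 5.2. The verification identity: Proof of Theorem 3

We drop the index $r^*$ and write $h\triangleq\lambda V+s$. Take any plan, with inventory $S$. The function $e^{-\lambda t}V(S(t))$ is absolutely continuous, and (4) gives, almost everywhere,

$$-\frac{d}{dt}\big[e^{-\lambda t}V(S)\big]=e^{-\lambda t}\big[\pi(x)-c(y)-s(S)+G(h(S),x,y)\big].$$

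Integrating, with $S(0+)=s_0-\alpha$, we obtain

$$\begin{aligned}V(s_0)-e^{-\lambda T}V(0)-\mathcal F(\alpha,x,y)={}&\int_{s_0-\alpha}^{s_0}\big(\dot V(u)-p\big)\,du+e^{-\lambda T}\big[V(S(T))-V(0)\big]\\&+\int_0^Te^{-\lambda t}\,G(h(S),x,y)\,dt .\end{aligned} \tag{12}$$

Both sides equal $+\infty$ if $c(y)$ is not integrable. The three terms on the right are nonnegative, by $\dot V\ge p\ge0$ and Lemma 1. It suffices to show that they all vanish for (8), and for no other plan.

*They vanish for (8).* We have $S^*<b$ on $(0,T]$, so $x$ is finite. By (6), $\dot S^*=-\delta(x)=y-x$ on $(0,T_0)$. If $T_0<T$, the same equality holds on $(T_0,T)$, where $x=y=a$ by (7). Also $S^*(0+)=\min\{s_0,b\}=s_0-\alpha$. Thus $x-y\ge0$ is integrable. As $0\le y\le a$, (8) is a plan, and its inventory is $S^*$.

The first term in (12) vanishes because $\dot V=p$ beyond $b$. The second vanishes because $S^*(T)=0$, and the third by Lemma 1.

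*They vanish for no other plan.* Suppose they vanish for $(\alpha,x,y)$. At almost every $t\in(0,T)$ we have $\dot S=y-x$ and $G(h(S),x,y)=0$. If $S(t)>0$, then $h(S(t))>m(a)$. If $S(t)=0$, then $t$ minimizes $S$, so $x(t)=y(t)$. In both cases Lemma 1 applies, and gives

$$x=X(S)<\infty,\qquad y=g(x),\qquad \dot S=-\delta(X(S))\qquad\text{a.e.}$$

So $S$ is non-increasing and less than $b$ on $(0,T]$, whence $s_0-\alpha\le b$. Since $\dot V>p$ on $[0,b)$, the first term in (12) vanishes only if $\alpha=0$ or $s_0-\alpha\ge b$. Therefore $\alpha=(s_0-b)^+$.

The function $\Phi(S(t))$ thus starts from $T_0$. As long as $S>0$, it is locally absolutely continuous with derivative $-1$, and afterwards it stays at $0$. It therefore equals $(T_0-t)^+$. Hence $S=S^*$, and the plan is (8). □

### 5.3. Return to the time variable: Proof of Theorem 4

For a continuous $w:(\tau,T]\to[a,\infty)$, put $q\triangleq\dot\pi(w)$ and $I(t)\triangleq\int_t^T\delta(w(u))\,du$. Then $w$ solves $BW(r)$ if and only if $w(T)=r$ and $q$ is $C^1$ on $(\tau,T)$ with

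$$\dot q=\lambda q+\dot s(I). \tag{13}$$

*Existence.* Define $\tau(r)$ and $w^r$ by the first two formulas in (10). The third follows from (6). Hence $q=z_r(I)$ and $\dot I=-\delta(X_r(I))$, so (13) follows from (5). The continuity and monotonicity claims, and $w^r(T)=r$, follow from item 1 of Proposition 2.

As $t\downarrow\tau(r)$, $w^r(t)$ tends to $X_r(b_r-)$. This limit is infinite if $b_r<\infty$. It is also infinite if $b_r=\infty$ and $\tau(r)>-\infty$, because $1/\delta(X_r)$ is then integrable on $\mathbb R^+$. This proves (9).

*Uniqueness.* Let $w$ be any solution on an interval $(\tau,T]$. By (13), $\dot q>0$, so $w$ is decreasing and $\dot I=-\delta(w)<0$ on $(\tau,T)$. We may therefore define a function $U$ on the range $[0,\beta)$ of $I$ by

$$\lambda U(I(t))=H(q(t))-s(I(t)).$$

It is continuous, it is $C^1$ on $(0,\beta)$, and $\lambda U(0)=m(r)$. Differentiating, and using (3) and (13), we get $\lambda\dot U(I)\dot I=\lambda q\dot I$. Thus

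$$\dot U(I)=q=P(H(q))=P\big(\lambda U(I)+s(I)\big).$$

So $U$ solves (4), and $U=V_r$ on $[0,\beta)$. It follows that $w=R(H(q))=X_r(I)$. Hence $I<b_r$ and $\frac{d}{dt}\Phi_r(I)=-1$, which gives $T-t=\Phi_r(I(t))<T_r$. So $w$ is a restriction of $w^r$. A proper restriction has a finite left endpoint and a finite limit there, and so violates (9). □

### 5.4. Proofs of Theorems 5–7 and of Corollary 8

By (6) and (10), Theorem 3 can be restated as follows:

$$\text{the optimal plan is }\Pi(r^*,T-T_0),\text{ and it is regular if and only if }s_0\le b_{r^*}. \tag{14}$$

Moreover $s^a=b_a>0$, and $S_0(r)=\Psi_r(T)>0$ whenever $\tau(r)\le0$.

**Proof of Theorems 5 and 6.** If $T>T_a$, or if $T\le T_a$ and $s_0\le\Psi_a(T)$, then $\Phi_a(s_0)\le T$. So $r^*=a$.

Suppose $s_0\le b_a$, as is always the case in Theorem 6. Then the equation $\Psi_a(T-\tau_0)=s_0$ has the single solution $\tau_0=T-T_0$. Suppose instead $s_0>b_a$. Then $T_0=T_a$, that is, $T-T_0=\tau(a)$. In both cases (14) concludes. □

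**Proof of Theorem 7.** By (10), $r\in D_0$ exactly when $\Phi_r(S)\ge T$ for some finite $S$, and $S_0(r)$ is then the least such $S$. If $a\le r<r'$ and $r'\in D_0$, then $\Phi_r(S_0(r'))>T$. Hence $r\in D_0$ and $S_0(r)<S_0(r')$. So $D_0$ is an interval with least element $a$, and $S_0$ is increasing on it.

By convexity, $\dot s\ge s(1)>0$ on $[1,\infty)$. Hence (5) gives $1/\delta(X_r)\le-\dot z_r/s(1)$ at all $S$ with $1<S<b_r$. Therefore

$$T_r\le\frac1{\delta(r)}+\frac{\dot\pi(r)-p}{s(1)}\longrightarrow0\qquad\text{as } r\to\infty .$$

Since $T_r\ge T$ on $D_0$, the set $D_0$ is bounded.

Let $s_0>S_0(a)$. Then $\Phi_a(s_0)\ge T$, so $T_0=T$ by (7). Hence the optimal plan is $\Pi(r^*,0)$, with $r^*\in D_0$ and $S_0(r^*)=\min\{s_0,b_{r^*}\}$. There are two cases.

- If $s_0\le b_{r^*}$, the plan is regular and $r^*$ is the only solution of $S_0(r)=s_0$. In particular $r^*>a$ and $s_0\le M$.
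- If $s_0>b_{r^*}$, the plan is not regular. For $r\ge r^*$ we have $b_r<s_0$, so $T_r=\Phi_r(s_0)$. This equals $T$ at $r=r^*$ and is less than $T$ for $r>r^*$. Therefore $r^*=d$, $\tau(d)=0$ and $M=S_0(d)<s_0$.

So the first case occurs exactly when $s_0\le M$. If $M=\infty$, then $D_0$ has no greatest element, so $r^*<d$, which proves item 1. If $M<\infty$, apply the second case to any initial inventory larger than $M$. Since $d$ and $M$ do not depend on $s_0$, this gives $\tau(d)=0$ and $S_0(d)=M$. The two cases are then items 2(a) and 2(b). □

**Proof of Corollary 8.** Fix $s_0$. As $T$ grows, $r^*$ does not increase, so $b_{r^*}$ does not decrease. By (14), if the optimal plan is regular for one horizon, it is regular for every longer one. Hence $\bar s_0$ is non-decreasing.

If $m(\infty)=\infty$, every $b_r$ is infinite, and so is $\bar s_0(T)$. Suppose $m(\infty)<\infty$. Convexity makes $s$ unbounded, and $\lambda V_a+s\ge m(a)+s$, so $b_a<\infty$. By (14), $\bar s_0(T)\le b_a<\infty$.

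Finally,

$$H(z)=\sup_{x\ge0}\{\pi(x)-zx\}+\sup_{y\ge0}\{zy-c(y)\}.$$

As $z\downarrow p$, the second term stays in $[0,a\dot\pi(a)]$ and the first increases to $\sup_{x\ge0}\{\pi(x)-px\}$. So $m(\infty)$ is finite exactly when this last supremum is finite. □
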